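\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Property}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\col}{\operatorname{col}}

\title{Randomized Universal Regulation of Controllable and Observable Linear Plants Driven by Unknown Exosystems, up to a Sharp Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies output regulation of linear plants whose coefficients, including the control direction, are driven by an unmeasured exosystem. The plant is assumed to have a bounded error-zeroing steady state whose input solves a linear differential equation with unknown constant coefficients. It is also assumed to be controllable in time $T_c$ and, jointly with the steady-state generator, observable in time $T_o$. It may be multivariable and non-minimum phase, and its control coefficient may vanish and change sign. We construct one randomized error-feedback regulator, depending only on the numbers of inputs and outputs and on a desired rate. In the absence of noise, it achieves exponential regulation with probability one for every such plant and every finite-dimensional Lipschitz exosystem on a compact set, chaotic or not. No deterministic regulator can do this, even when given the model. More generally, the regulator succeeds whenever the $\delta$-entropy rate $H(\delta)$ of the coefficients satisfies $\liminf_{\delta\to0}H(\delta)/\ln\ln(1/\delta)<1/(T_c+T_o)$. The constant is sharp: for all $T_c,T_o>0$, some plant at equality defeats every randomized regulator. When the uncertainty set is known, we also obtain robustness to noise in a small moment and a local result for nonlinear plants.
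\end{abstract}

\section{Introduction}

Output regulation asks for a feedback that keeps a plant bounded and removes the effect of an exosystem from an error signal \citep{IB90,Huang04}. \citet{WGD23} considered the case in which the exosystem is uncertain and also enters the control coefficient $b(v,w)$, whose sign is unknown. Using extremum seeking, they obtained semi-global practical regulation of minimum-phase nonlinear plants of relative degree one. Their exosystem is harmonic and their coefficient never vanishes. One of their motivations, however, is a vehicle propelled by unpredictable winds. This raises a basic question. How unpredictable can the exosystem behind a control direction be before regulation becomes impossible?

We study this question for the plants
\begin{equation}\label{plant}
\dot x=A(\mu)x+B(\mu)u+D(\mu)+d_x,\qquad e=C(\mu)x-q(\mu),\qquad y=e+d_y .
\end{equation}
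Here $x\in\R^{n_x}$ is the state, $u\in\R^m$ is the input, $e\in\R^{n_e}$ is the error, and $y$ is the only measurement. The signals $d_x$ and $d_y$ are unmodelled disturbances. The exosystem is a continuous flow $\mu(t)$ on a compact metric space $\Omega$, and $A,B,C,D,q$ are continuous on $\Omega$. Constant uncertain parameters are components of $\mu$. In \citet{WGD23}, for example, $\mu=\col(v,\sigma,w)$ with $\dot v=S(\sigma)v$. The problem is the following.

\medskip
\emph{Given $\lambda>0$, find a causal error feedback such that, for $d_x=d_y=0$ and all $x(0)$ and $\mu(0)$, the signals $x$ and $u$ are bounded and $e(t)=O(\mathrm e^{-\lambda t})$.}
\medskip

A regulator may use random numbers. In that case we require success with probability one for each fixed initial condition. No probability law is placed on the plant or on the exosystem.

For time-invariant linear plants, deterministic regulators need almost no prior information. \citet{Nus83} removed the need to know the control direction, and search procedures remove most other assumptions \citep{Mar85,FB86}. Much less is known when the coefficients vary. Nussbaum gains can handle a varying coefficient of fixed sign, with limitations pointed out by \citet{Chen19}. Dither methods tolerate sign changes, provided that an averaged system is stable \citep{SK13}; see \citet{WGE24} for global exponential estimates. Other designs rely on slow or structured variation \citep{TI93}, minimum phase \citep{Mil03}, small total variation \citep{YGW23}, or uncertainty confined to constant parameters \citep{ZZ26}. On the negative side, independent random signs prevent mean-square regulation \citep{MGSH21}. \citet{RS19} determined the limits of control for a scalar plant with independent, identically distributed gains of known law. They observed that a nonzero atom in that law makes the logarithmic control capacity infinite, because a bet on the atom eventually pays off.

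We show that randomization restores universal regulation for time-varying plants, and we find the entropy threshold up to which it does so. Under Assumptions \ref{a1}--\ref{a3} below (steady state, controllability and observability), the results are as follows.
\begin{enumerate}
\item If the uncertainty set is known and meets the entropy condition of Assumption \ref{a4}, a randomized regulator solves the problem and is robust to disturbances (Theorem \ref{t1}). Every finite-dimensional Lipschitz exosystem on a compact set meets this condition.
\item Without disturbances, a single regulator solves all of these problems. It knows neither the plant, nor its order, nor the exosystem (Theorem \ref{t2}).
\item Randomization is necessary, and the constant in the entropy condition cannot be improved (Theorem \ref{t3}).
\end{enumerate}

The design uses several known ideas. It keeps the models that are consistent with the data, as in \citet{HLDY21}, and counts them, as in \citet{Lit88}. It acts on a randomly drawn model, as in \citet{Tho33} and \citet{OGJ17}. Random probing was related to the entropy rate of a hidden mode by \citet{Martins04}. Here a dither lemma and a counting argument show that the bet of Ranade and Sahai can be won often enough from error measurements alone, although the coefficients have no given law and range over a continuum.

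The construction proves solvability and is not computationally efficient. Our global results concern linear plants, so they do not contain the semi-global nonlinear result of \citet{WGD23}. For nonlinear plants we prove a local statement (Corollary \ref{c1}).

Section \ref{s2} gives the assumptions and two lemmas. Section \ref{s3} contains the design and the main results, and Section \ref{s4} gives an example.

\medskip\noindent
\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, the operator norm or, for input segments, the $L^2$ norm. Coefficient paths are compared in the supremum norm. For $a\in\R^n$, let $P_a(s)=s^n+a_ns^{n-1}+\dots+a_1$. The spaces of $\R^m$-valued solutions of $P_a(\frac{d}{dt})\psi=0$ and of $(P_aP_{\hat a})(\frac{d}{dt})\psi=0$ are $\mathcal U_a$ and $\mathcal U_{a,\hat a}$. Both are $\{0\}$ if $n=0$. We write $J\psi=\col(\psi,\dot\psi,\dots,\psi^{(2n-1)})$. The letter $c$ denotes a constant that may change from line to line.

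\section{Preliminaries}\label{s2}

\subsection{Standing Assumptions}

\begin{ass}\label{a1}
There are $n\ge0$ and a compact set $\mathbb A\subset\R^n$ with the following property. For every $\mu(0)\in\Omega$, system \eqref{plant} with $d_x=0$ has a bounded solution $(x^*,u^*)$ on $[0,\infty)$ with $e\equiv0$ and $u^*\in\mathcal U_a$ for some $a\in\mathbb A$.
\end{ass}

This is the usual steady-state generator assumption, with unknown frequencies. Amplitudes may be zero and frequencies may coincide. Pure stabilization is the case $D=0$, $q=0$, $n=0$. With $\bar x=x-x^*$, the plant becomes
\begin{equation}\label{err}
\dot{\bar x}=A(\mu)\bar x+B(\mu)(u-u^*)+d_x,\qquad e=C(\mu)\bar x .
\end{equation}

\begin{ass}\label{a2}
For some $T>0$, the pair $(A(\mu(t)),B(\mu(t)))$ is controllable on $[0,T]$ for every $\mu(0)\in\Omega$. The infimum of such $T$ is denoted by $T_c$.
\end{ass}

\begin{ass}\label{a3}
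For some $T>0$, the following holds for all $\mu(0)\in\Omega$ and $a,\hat a\in\mathbb A$. If $\psi\in\mathcal U_{a,\hat a}$, $\dot{\bar x}=A(\mu)\bar x+B(\mu)\psi$ and $C(\mu)\bar x\equiv0$ on $[0,T]$, then $\bar x(0)=0$ and $\psi=0$. The infimum of such $T$ is denoted by $T_o$.
\end{ass}

For $n=0$ this is observability. For $n>0$ it also contains a non-resonance condition. The order $2n$, familiar from generic internal models \citep{WGCB25}, appears because the difference of two candidate steady-state inputs lies in $\mathcal U_{a,\hat a}$.

A \emph{coefficient path} is a function $t\mapsto(A,B,C)(\mu(t))$. Let $N(\delta,t)$ be the least number of coefficient paths such that every coefficient path is within $\delta$ of one of them on $[0,t]$. Define
\[
H(\delta)=\limsup_{t\to\infty}\frac{\ln N(\delta,t)}{t},\qquad
\hat h=\liminf_{\delta\to0}\frac{H(\delta)}{\ln\ln(1/\delta)} .
\]

\begin{ass}\label{a4}
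$\hat h<1/(T_c+T_o)$, where $1/0=\infty$.
\end{ass}

\begin{rem}\label{r1}
$H(\delta)$ is at most the topological entropy of the exosystem, so $\hat h=0$ whenever that entropy is finite. In particular, let $\Omega\subset\R^{n_\mu}$ be a compact invariant set of $\dot\mu=s(\mu)$, where $s$ has Lipschitz constant $L$ on $\Omega$. Trajectories separate at most like $\mathrm e^{Lt}$, and $A,B,C$ are uniformly continuous. Hence $N(\delta,t)\le c(\delta)\mathrm e^{n_\mu Lt}$, and Assumption \ref{a4} holds whatever the values of $n_\mu$, $L$, $T_c$ and $T_o$.
\end{rem}

\subsection{Sampled Internal Model Design}

Fix rational numbers $\tau_c>T_c$ and $\tau_o>T_o$ such that $\tau=\tau_c+\tau_o$ satisfies $\hat h\tau<1$. Decisions are taken at the times $s_k=\tau_o+k\tau$. We apply $u=0$ on $[0,s_0)$ and, during cycle $k\ge0$,
\begin{equation}\label{input}
u(s_k+t)=\hat u_{k+1}(s_k+t)+z_k(t)+\zeta_{k+1}(t),\qquad 0\le t<\tau .
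\end{equation}
The internal model $\hat u_{k+1}\in\mathcal U_{\hat a_{k+1}}$, with $\hat a_{k+1}\in\mathbb A$, is reset at $s_k$. The steering input $z_k$ belongs to the space $\mathcal Z$ of functions that are constant on $2^l$ equal parts of $[0,\tau_c)$ and zero on $[\tau_c,\tau)$. The function $\zeta_{k+1}$ is a dither. Initially $\hat u_0=0$, $\zeta_0=0$, and $\hat a_0\in\mathbb A$ is arbitrary.

Let $Y_k$ collect the samples of $y$ at the $2^l+1$ equally spaced points of $[s_k-\tau_o,s_k]$. Put
\[
r_k=\|Y_k\|+\|\zeta_k\|,\qquad \varphi_k(t)=(u-\hat u_k)(s_k+t),\quad 0\le t<\tau .
\]
Let $\nu_k=\operatorname{ess\,sup}\|d_x\|+\sup\|d_y\|$, taken over $[s_k-\tau_o,s_{k+1}]$. Let $\theta_k$ be the pair formed by $a$ and the coefficient path on that interval, shifted to $[0,\tau_o+\tau]$. As $\mu(0)$ and $a$ range over $\Omega$ and $\mathbb A$, these pairs form a compact set $\Theta$, on which we use the maximum of the two norms.

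\begin{lem}\label{l1}
Under Assumptions \ref{a1}--\ref{a3}, one can choose $l$, enlarge $\mathbb A$ to a finite union of closed rational boxes, and find an integer $\kappa\ge1$ and linear maps $\Gamma(\theta,\hat a)$ with the following properties for every input \eqref{input}. The argument $(Y,\zeta,\varphi)$ of $\Gamma(\theta,\hat a)$ carries the norm $\|Y\|+\|\zeta\|+\|\varphi\|$.
\begin{prop}\label{p1}
$\|Y_{k+1}-\Gamma(\theta_k,\hat a_k)(Y_k,\zeta_k,\varphi_k)\|\le\kappa\nu_k$. If $\theta\in\Theta$, $\hat a\in\mathbb A$ and $\|\theta'-\theta\|\le1/\kappa$, then
\[
\|\Gamma(\theta',\hat a)\|\le\kappa,\qquad \|\Gamma(\theta',\hat a)-\Gamma(\theta,\hat a)\|\le\kappa\|\theta'-\theta\| .
\]
\end{prop}
\begin{prop}\label{p2}
$\|\bar x(t)\|+\|J(\hat u_k-u^*)(t)\|\le\kappa(r_k+\nu_k)$ for $t\in[s_k-\tau_o,s_k]$.
\end{prop}
\begin{prop}\label{p3}
There is $z^\circ\in\mathcal Z$ such that, with $\varphi^\circ=(u^*-\hat u_k)(s_k+\cdot)+z^\circ$,
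\[
\|J(u^*-\hat u_k)(s_k)\|+\|z^\circ\|\le\kappa(r_k+\nu_k),\qquad
\|\Gamma(\theta_k,\hat a_k)(Y_k,\zeta_k,\varphi^\circ)\|\le\kappa\nu_k .
\]
\end{prop}
\end{lem}

\begin{proof}
The function $\psi=\hat u_k-u^*$ lies in $\mathcal U_{a,\hat a_k}$, so $J\psi$ obeys the companion equation of $P_aP_{\hat a_k}$. In \eqref{err}, write $u-u^*=\psi+(u-\hat u_k)$. The last term is the final segment of $\zeta_k$ on $[s_k-\tau_o,s_k)$, and it is $\varphi_k$ on $[s_k,s_{k+1})$. With $X_k=\col(\bar x,J\psi)(s_k-\tau_o)$, variation of constants gives
\begin{equation}\label{lift}
Y_k=OX_k+L_0\zeta_k+\Delta_k,\qquad
Y_{k+1}=L_1X_k+L_2\zeta_k+L_3\varphi_k+\Delta_k',
\end{equation}
where $\|\Delta_k\|+\|\Delta_k'\|\le c\nu_k$. The linear maps $O,L_0,\dots,L_3$ depend only on $(\theta_k,\hat a_k)$. The same formulas define them for arbitrary continuous paths and arbitrary $a,\hat a$. By Gronwall's inequality, they are bounded and Lipschitz on bounded sets of these data.

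By Assumption \ref{a3} and continuity of the output, for each $(\mu(0),a,\hat a)$ the matrix $O$ is injective once $l$ is large. Injectivity is an open condition and the grids are nested. By compactness, one $l$ serves all triples, and the least singular value of $O$ is bounded below on a neighbourhood of $\Theta\times\mathbb A$. Similarly, dyadic step functions are dense in $L^2$. So Assumption \ref{a2} shows that, for large $l$, the map from $z\in\mathcal Z$ to the state that it produces after time $\tau_c$ is onto, with a uniformly bounded right inverse. Fix such an $l$, and enlarge $\mathbb A$ within the above neighbourhood.

With $O^+$ the Moore--Penrose inverse, define
\[
\Gamma(\theta,\hat a)(Y,\zeta,\varphi)=L_1O^+(Y-L_0\zeta)+L_2\zeta+L_3\varphi .
\]
Near $\Theta\times\mathbb A$, the matrix $O^+=(O^\top O)^{-1}O^\top$ is bounded and Lipschitz. Thus \eqref{lift} gives Property \ref{p1} and $\|X_k\|\le c(r_k+\nu_k)$, from which Property \ref{p2} follows.

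Finally, choose $z^\circ$ with $\|z^\circ\|\le c\|\bar x(s_k)\|$ that steers $\bar x(s_k)$ to zero in time $\tau_c$. If $u^*+z^\circ$ were applied in cycle $k$, with no disturbances after $s_k$, then $Y_{k+1}$ would be zero. Property \ref{p1} for that input gives Property \ref{p3}.
\end{proof}

\subsection{Random Dither}

Define the set of input segments
\[
\mathcal W=\{\psi|_{[0,\tau)}+z:\ a,\hat a\in\mathbb A,\ \psi\in\mathcal U_{a,\hat a},\ z\in\mathcal Z,\ \|J\psi(0)\|+\|z\|\le2\kappa\}.
\]
The functions $\psi$ that occur here are uniformly bounded and uniformly Lipschitz on $[0,\tau]$. Hence there is an integer $\kappa_1$ with two properties. First, $\|\varphi\|\le\kappa_1$ on $\mathcal W$. Second, for each $\varepsilon\in(0,1)$ there is a space $\mathcal S$ of step functions, of dimension $\ell\le\kappa_1/\varepsilon$, that is within distance $\varepsilon$ of every element of $\mathcal W$. We take for $\mathcal S$ the sum of $\mathcal Z$ and the step functions on a uniform grid with $O(1/\varepsilon)$ cells.

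Let $\chi_1,\dots,\chi_\ell$ be a fixed orthonormal basis of $\mathcal S$, and let
\begin{equation}\label{dither}
\xi=\sum_{i=1}^\ell\xi_i\chi_i,\qquad \xi_i\ \text{independent and uniform on }[-\varepsilon/\sqrt\ell,\ \varepsilon/\sqrt\ell].
\end{equation}
Then $\|\xi\|\le\varepsilon$. The following constants do not depend on $\varepsilon$:
\[
\kappa_2=2\kappa_1+4\kappa+3,\qquad \kappa_3=\kappa(\kappa_1+3),\qquad \kappa_4=\kappa_2+\kappa+3,\qquad \Lambda=\kappa_3+1 .
\]
The next lemma says that two models which disagree somewhere on $\mathcal W$ are unlikely to agree at a dithered input.

\begin{lem}\label{l2}
Let $F$ be an affine map from $L^2([0,\tau);\R^m)$ to a Euclidean space. Suppose that its linear part $L$ satisfies $\|L\|\le2\kappa$ and that $\sup_{\mathcal W}\|F\|\ge\kappa_2\varepsilon$. Then, for all $\varphi\in\mathcal W$ and $0<\gamma\le\varepsilon$,
\[
\PP\big(\|F(\varphi+\xi)\|\le\gamma\big)\le\gamma\ell/\varepsilon^2 .
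\]
\end{lem}

\begin{proof}
Suppose first that $\|L|_{\mathcal S}\|\ge\varepsilon$. Then $\|L\chi_i\|\ge\varepsilon/\sqrt\ell$ for some $i$. Given the other coordinates, the event confines $\xi_i$ to an interval of length at most $2\gamma\sqrt\ell/\varepsilon$. Dividing by $2\varepsilon/\sqrt\ell$ gives the bound.

Suppose now that $\|L|_{\mathcal S}\|<\varepsilon$, and let $\varphi'\in\mathcal W$. The component of $\varphi'-\varphi-\xi$ in $\mathcal S$ has norm at most $2\kappa_1+1$, and the orthogonal component has norm at most $2\varepsilon$. Hence
\[
\|F(\varphi')-F(\varphi+\xi)\|\le(2\kappa_1+1)\varepsilon+4\kappa\varepsilon=(\kappa_2-2)\varepsilon .
\]
Taking the supremum over $\varphi'$ gives $\|F(\varphi+\xi)\|\ge2\varepsilon>\gamma$, so the event is empty.
\end{proof}

\section{Main Results}\label{s3}

\subsection{Randomized Control Design}

The design has two further parameters, a rational $\varepsilon\in(0,1)$ and an integer $K$. Put $\delta=\varepsilon^4$. A block of $K$ consecutive cycles, starting at a multiple of $K$, is called an \emph{epoch}.

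Take $N(\delta/2,K\tau+\tau_o)$ coefficient paths as in the definition of $N(\cdot,\cdot)$. Replace each by a piecewise linear path with rational data, at distance at most $\delta/2$. Pair each of these with each point of a finite rational $\delta$-net of $\mathbb A$. This gives a list $\mathcal H$ of \emph{hypotheses}, of size $N$. In every epoch, some hypothesis is within $\delta$ of the true data throughout the epoch. We write $\theta_k^j$ for the part of hypothesis $j$ that corresponds to cycle $k$.

Suppose that $r_k>0$. Hypothesis $j$ predicts $Y_{k+1}/r_k$ by the affine map
\[
F_j(\varphi)=\Gamma(\theta^j_k,\hat a_k)(Y_k/r_k,\ \zeta_k/r_k,\ \varphi).
\]
An \emph{action} is a choice of $(\hat a_{k+1},\hat u_{k+1},z_k)$ with
\[
\|J(\hat u_{k+1}-\hat u_k)(s_k)\|+\|z_k\|<2\kappa r_k .
\]
Its \emph{increment} is $\varphi=\big((\hat u_{k+1}-\hat u_k)(s_k+\cdot)+z_k\big)/r_k$, which lies in $\mathcal W$.

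The regulator keeps a set $\mathcal H_k\subset\mathcal H$, which is reset to $\mathcal H$ at the start of each epoch. Cycle $k$ consists of three steps.
\begin{enumerate}
\item Let $\mathcal H_k'$ be the set of $j\in\mathcal H_k$ for which the increment $\varphi$ of some action satisfies $\|F_j(\varphi)\|<\varepsilon$.
\item Draw a hypothesis uniformly from $\mathcal H'_k$ and take such an action for it, with increment $\varphi$. Draw $\xi$ independently from \eqref{dither}, and apply \eqref{input} with $\zeta_{k+1}=r_k\xi$.
\item After measuring $Y_{k+1}$, set
\[
\mathcal H_{k+1}=\{j\in\mathcal H_k':\ \|Y_{k+1}/r_k-F_j(\varphi+\xi)\|\le\kappa_3\delta\}.
\]
\end{enumerate}
If $r_k=0$ or $\mathcal H_k'$ is empty, the regulator leaves its internal model and $\mathcal H_k$ unchanged and sets $z_k=\zeta_{k+1}=0$. The inequalities that define the action in Step 2 are strict. We can therefore take the first suitable action with rational data in a fixed enumeration, which makes the regulator measurable.

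To state the result, put
\[
\mathcal E(t)=\|\bar x(t)\|+\|u(t)-u^*(t)\|,\qquad
\mathcal E_0=\|\bar x(0)\|+\|Ju^*(0)\|,\qquad \bar\nu=\sup_k\nu_k .
\]

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, for every $\lambda>0$ there exist $\varepsilon$, $K$, $p\in(0,1)$ and $c$ with the following property. For all $x(0)$ and $\mu(0)$, every pair $(x^*,u^*)$ as in Assumption \ref{a1}, and all bounded measurable deterministic disturbances,
\begin{equation}\label{iss}
\E\,\mathcal E(t)^p\le c\,\big(\mathrm e^{-p\lambda t}\mathcal E_0^p+\bar\nu^{\,p}\big),\qquad t\ge0 .
\end{equation}
If $\bar\nu=0$, then
\begin{equation}\label{sup}
\E\sup_{t\ge0}\big(\mathrm e^{\lambda t}\mathcal E(t)\big)^p\le c\,\mathcal E_0^p ,
\end{equation}
so the regulation problem is solved with probability one.
\end{thm}

\begin{proof}
\emph{Choice of parameters.} Fix $\alpha$ with $\hat h\tau<\alpha<1$. There are arbitrarily small $\delta'$ with $\tau H(\delta')\le\alpha\ln\ln(1/\delta')$. For such a $\delta'$, take a rational $\varepsilon$ with $2\delta'\le\varepsilon^4\le3\delta'$. Since $H$ is nonincreasing,
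\[
\mathrm e^{-\tau H(\delta/2)}\ge\big(5\ln(1/\varepsilon)\big)^{-\alpha}
\]
when $\varepsilon$ is small. The net of $\mathbb A$ does not depend on $K$, so $\limsup_{K\to\infty}K^{-1}\ln N\le\tau H(\delta/2)$. Put $\eta=2\kappa_1\kappa_3\varepsilon$. For such a small $\varepsilon$, and then for $K$ large,
\[
\varpi:=N^{-1/K}-\eta\ \ge\ \tfrac14\big(5\ln(1/\varepsilon)\big)^{-\alpha}.
\]
Because $\alpha<1$, we can fix $\varepsilon$ and $K$ so that
\begin{equation}\label{choice}
\delta\le1/\kappa,\qquad 2\kappa_3\delta<\varepsilon,\qquad \kappa_4\varepsilon<1,\qquad
\ln\Lambda+\varpi\ln(\kappa_4\varepsilon)\le-3\lambda\tau .
\end{equation}

\emph{One cycle.} We always have $\|\varphi_k\|\le(\kappa_1+1)r_k$ and $\|\zeta_{k+1}\|\le\varepsilon r_k$. Property \ref{p1} therefore gives
\begin{equation}\label{grow}
r_{k+1}\le\Lambda\max\{r_k,\nu_k\}.
\end{equation}
Consider one epoch, and number its cycles $0,\dots,K-1$. Fix a hypothesis $j^*$ within $\delta$ of the true data. Let $\mathcal F_k$ be generated by all draws before cycle $k$. Call cycle $k$ \emph{clean} if $\nu_i<\delta r_i$ for $0\le i\le k$. This event belongs to $\mathcal F_k$.

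The hypothesis $j^*$ survives every clean cycle. Indeed, $(a,u^*,z^\circ)$ is then an action, by Property \ref{p3}. Properties \ref{p1} and \ref{p3} give
\[
\|F_{j^*}(\varphi^\circ/r_k)\|\le\kappa\delta+\kappa\delta(1+\kappa_1)<\varepsilon ,
\]
so $j^*$ passes Step 1. It passes Step 3 because
\begin{equation}\label{true}
\|Y_{k+1}/r_k-F_{j^*}(\varphi+\xi)\|\le\kappa\delta+\kappa\delta(\kappa_1+2)=\kappa_3\delta .
\end{equation}

Call $j$ \emph{accurate} in cycle $k$ if $\sup_{\mathcal W}\|F_j-F_{j^*}\|<\kappa_2\varepsilon$. Suppose that the cycle is clean and the drawn hypothesis is accurate. Then $\|F_{j^*}(\varphi+\xi)\|\le(1+\kappa_2+\kappa)\varepsilon$, and \eqref{true} gives
\begin{equation}\label{win}
r_{k+1}\le\kappa_4\varepsilon\,r_k .
\end{equation}

\emph{Counting the accurate draws.} In a clean cycle, let $I_k$ be the indicator that the drawn hypothesis is accurate, and let $Q_k=|\mathcal H_{k+1}|/|\mathcal H'_k|$. Here $\mathcal H_K$ means the set before the next reset. In the other cycles put $I_k=Q_k=1$.

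In a clean cycle, $\E[I_k\mid\mathcal F_k]$ is the proportion of accurate hypotheses in $\mathcal H_k'$. By \eqref{true}, an inaccurate $j$ survives Step 3 only if $\|(F_j-F_{j^*})(\varphi+\xi)\|\le2\kappa_3\delta$. Given $\mathcal F_k$ and the drawn hypothesis, Lemma \ref{l2} bounds the probability of this event by $2\kappa_3\delta\ell/\varepsilon^2\le\eta$. Hence, in every cycle,
\[
\E[Q_k\mid\mathcal F_k]\le\E[I_k\mid\mathcal F_k]+\eta .
\]
The clean cycles form an initial segment of the epoch, and $j^*$ survives them. Since $|\mathcal H_k'|\le|\mathcal H_k|$, it follows that $\prod_kQ_k\ge1/N$. By the inequality of arithmetic and geometric means, $\sum_kQ_k\ge KN^{-1/K}$. Therefore
\begin{equation}\label{count}
\E\Big[\sum_{k=0}^{K-1}I_k\ \Big|\ \mathcal F_0\Big]\ge K\varpi .
\end{equation}

\emph{Contraction over an epoch.} Put $Z=K\ln\Lambda+\ln(\kappa_4\varepsilon)\sum_kI_k$. If all cycles are clean, \eqref{grow} and \eqref{win} give $r_K\le\mathrm e^Zr_0$. Otherwise $r_i\le\bar\nu/\delta$ for some $i<K$, and \eqref{grow} gives $r_K\le\Lambda^K\bar\nu/\delta$.

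The variable $|Z|$ is bounded by a constant $\bar Z$. By \eqref{choice} and \eqref{count}, $\E[Z\mid\mathcal F_0]\le-3\lambda K\tau$. Choose $p\in(0,1)$ with $p\bar Z\le1$ and $p\bar Z^2\le\lambda K\tau$. Then
\[
\E[\mathrm e^{pZ}\mid\mathcal F_0]\le1-3p\lambda K\tau+p^2\bar Z^2\le\mathrm e^{-2p\lambda K\tau}.
\]
Returning to the original numbering of cycles, we obtain
\begin{equation}\label{rec}
\E\,r_{(i+1)K}^p\le\mathrm e^{-2p\lambda K\tau}\,\E\,r_{iK}^p+(\Lambda^K\bar\nu/\delta)^p .
\end{equation}

\emph{Behaviour between decisions.} The spaces $\mathcal Z$ and $\mathcal S$ are finite-dimensional, so $z_k$, $\zeta_k$ and $\zeta_{k+1}$ are bounded pointwise by $cr_k$. Property \ref{p2}, the bound on actions and Gronwall's inequality then give
\begin{equation}\label{inter}
\mathcal E(t)\le c(r_k+\nu_k),\qquad s_k-\tau_o\le t<s_{k+1}.
\end{equation}
By \eqref{grow}, $\mathcal E(t)\le c(r_{iK}+\bar\nu)$ throughout epoch $i$. Also $r_0\le c(\mathcal E_0+\bar\nu)$. Iterating \eqref{rec} proves \eqref{iss}. If $\bar\nu=0$, the left side of \eqref{sup} is at most $c\sum_i\mathrm e^{p\lambda iK\tau}\,\E\,r_{iK}^p\le c\,\mathcal E_0^p$.
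\end{proof}

\begin{rem}
The regulator need not identify the plant, and most of its draws may be wrong. A wrong draw raises $\ln r_k$ by at most a constant. An accurate draw lowers it by about $\ln(1/\varepsilon)$, and \eqref{count} bounds the expected frequency of accurate draws from below by roughly $\mathrm e^{-\tau H(\delta/2)}$. The balance between these two quantities produces the iterated logarithm in Assumption \ref{a4}.
\end{rem}

\begin{cor}\label{c1}
Consider $\dot x=f(x,u,\mu)$, $e=g(x,\mu)$, where $f$, $g$ and their derivatives in $(x,u)$ are continuous. Suppose that continuous maps $x^*=\mathbf x(\mu)$ and $u^*=\mathbf u(\mu)$ give solutions with $e\equiv0$, and that $u^*$ is as in Assumption \ref{a1}. Suppose that the linearization along these solutions satisfies Assumptions \ref{a2}--\ref{a4}. Then the regulator of Theorem \ref{t1} for the linearization achieves $\mathcal E(t)=O(\mathrm e^{-\lambda t})$ with probability at least $1-c\,\mathcal E_0^p$.
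\end{cor}

\begin{proof}
Treat the Taylor remainders as $d_x$ and $d_y$. Given $\vartheta>0$, there is $\rho>0$ such that $\|d_x\|\le\vartheta\mathcal E$ when $\mathcal E\le2\rho$, and $\|d_y\|\le\vartheta\|\bar x\|$ when $\|\bar x\|\le2\rho$. Multiply the remainders by Lipschitz cut-offs, equal to one for $\mathcal E\le\rho$, so that these bounds hold everywhere.

Now \eqref{inter} gives $\nu_k\le2\vartheta c(r_k+\nu_k)$. For small $\vartheta$ it follows that $\nu_k\le\delta r_k/2$, whatever the draws. Thus every cycle with $r_k>0$ is clean, and $r_k=0$ implies $r_{k+1}=0$. The proof of \eqref{sup} applies unchanged. By Markov's inequality, $\sup_t\mathrm e^{\lambda t}\mathcal E(t)\le\rho$ with probability at least $1-c(\mathcal E_0/\rho)^p$. On that event the cut-offs are never active.
\end{proof}

\subsection{A Universal Regulator}

The regulator of Theorem \ref{t1} is described by finitely many rational numbers. A search in the manner of \citet{Mar85} and \citet{FB86} therefore removes all prior information.

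\begin{thm}\label{t2}
For every $m$, $n_e$ and $\lambda>0$ there is one randomized error-feedback regulator with the following property. Take any plant \eqref{plant} with $m$ inputs, $n_e$ outputs and $d_x=d_y=0$, and any exosystem, such that Assumptions \ref{a1}--\ref{a4} hold. Then, for all $x(0)$ and $\mu(0)$, with probability one $x$ and $u$ are bounded and $e(t)=O(\mathrm e^{-\lambda t})$.
\end{thm}

\begin{proof}
A regulator of the above form is specified by $n_x$, $n$, $\mathbb A$, a rational $\hat a_0$, $\tau_c$, $\tau_o$, $l$, $\kappa$, $\kappa_1$, $\varepsilon$, the grid of $\mathcal S$, $K$ and $\mathcal H$. There are countably many such data. For any of them, Steps 1--3 define a locally bounded input on any plant. Let $\mathcal R_1,\mathcal R_2,\dots$ be a sequence in which each of these regulators occurs infinitely often.

The universal regulator runs trials $j=1,2,\dots$. Trial $j$ begins with a pause of length $j$, during which $u=0$. Let $t_j$ be the end of the pause, let $\bar e_j$ be the maximum of $\|e\|$ over it, and put $M_j=j(1+\bar e_j)$. At $t_j$, start $\mathcal R_j$ with fresh random numbers. At the times $t_j+1,t_j+2,\dots$, check whether
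\begin{equation}\label{test}
\|e(t)\|\le M_j\mathrm e^{-\lambda(t-t_j)},\qquad \|u(t)\|\le M_j
\end{equation}
have held since $t_j$. At the first failed check, begin trial $j+1$. Each trial lasts at least one time unit and the plant is linear, so the closed loop is defined for all $t\ge0$.

Fix a plant, an exosystem and initial conditions, and let $\mathcal R^*$ be the regulator that Theorem \ref{t1} provides for them. If $j\ge\tau_o$, apply Property \ref{p2} with $k=0$ to the last $\tau_o$ time units of the pause. This gives
\[
\|\bar x(t_j)\|+\|Ju^*(t_j)\|\le c\,\bar e_j ,
\]
with $c$ independent of $j$.

Suppose that $\mathcal R_j=\mathcal R^*$. By \eqref{sup} and Markov's inequality, there is $c'$, independent of $j$, such that
\[
\mathcal E(t)\le c'\bar e_j\,\mathrm e^{-\lambda(t-t_j)}\quad\text{for all }t\ge t_j
\]
has conditional probability at least $1/2$, given the past, if $\mathcal R^*$ is left running. We have $\|e\|\le\max_\Omega\|C\|\,\mathcal E$ and $\|u\|\le\sup\|u^*\|+\mathcal E$. So for all large $j$ this event implies \eqref{test} for all $t\ge t_j$.

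Thus infinitely many trials, if reached, are final with conditional probability at least $1/2$. With probability one, some trial is final. In that trial \eqref{test} holds forever, whichever regulator it uses. Finally, Assumption \ref{a3} with $\psi=0$ and compactness of $\Omega$ give
\[
\|\bar x(t)\|\le c\sup_{[t-\tau_o,t]}\big(\|e\|+\|u-u^*\|\big),\qquad t\ge\tau_o .
\]
Since $x^*$ and $u^*$ are bounded, so is $x$.
\end{proof}

\subsection{Necessity of Randomization and Sharpness}

In this subsection a regulator is any measurable causal map from the error, and possibly a random seed, to a locally integrable input, for which the closed loop is well posed. It may have unlimited memory. It may also know $x(0)$ and the models of the plant and the exosystem, but not $\mu(0)$. The examples are continuous-time versions of the actuation channel of \citet{RS19}. Part (i) uses the same sign obstruction as that paper and \citet{MGSH21}.

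\begin{thm}\label{t3}
Let $T_c,T_o>0$ be given. In each of the following statements, the plant is scalar, $x(0)\ne0$, there are no disturbances, and Assumptions \ref{a1}--\ref{a3} hold with $n=0$ and with these values of $T_c$ and $T_o$.
\begin{enumerate}
\item[(i)] There are a smooth exosystem on a compact invariant subset of $\R^4$ and a plant such that every deterministic regulator leaves $e$ unbounded for some $\mu(0)$.
\item[(ii)] There are an exosystem and a plant with $\hat h=1/(T_c+T_o)$ such that, for every randomized regulator, there is $\mu(0)$ for which $e$ is unbounded with probability one.
\end{enumerate}
\end{thm}

\begin{proof}
Put $T=T_c+T_o$. Let $\beta_o,\beta_c:\R\to[0,1]$ be continuous and $T$-periodic. Within $[0,T]$, let $\beta_o$ be positive exactly on $(0,T_c)$, and $\beta_c$ exactly on $(T_c,T)$. For a compact set $\mathbb G\subset\R\setminus\{0\}$ and a constant $\sigma>0$, consider
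\begin{equation}\label{pulse}
\dot x=\sigma x+g_k\beta_c(t)u,\qquad e=\beta_o(t)x,\qquad kT\le t\le(k+1)T,\quad g_k\in\mathbb G .
\end{equation}
The exosystem is the suspension of the shift on $\mathbb G^{\mathbb Z}$ with return time $T$, and the coefficients are continuous on it. The longest intervals without actuation and without measurement have lengths $T_c$ and $T_o$. Hence Assumptions \ref{a1}--\ref{a3} hold as stated.

The error vanishes while $g_k$ acts, so the input on $[kT,(k+1)T]$ does not depend on $g_k$. With $x_k=x(kT)$,
\begin{equation}\label{step}
x_{k+1}=\mathrm e^{\sigma T}(x_k+g_kU_k),
\end{equation}
where $U_k$ depends only on the seed and on $g_0,\dots,g_{k-1}$. Also, $e(kT+T_c/2)$ is a fixed positive multiple of $x_k$. It therefore suffices to show that $|x_k|\to\infty$.

(i) Take $\mathbb G=\{-1,1\}$. For a deterministic regulator, choose the signs recursively so that $g_kU_kx_k\ge0$. Then $|x_k|\ge\mathrm e^{\sigma kT}|x_0|$. The exosystem is realized by any smooth $T$-periodic planar system whose period map has a horseshoe \citep{Sma67}, with a harmonic oscillator as its clock.

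(ii) Put $\Xi_i=\sum_{j=1}^i(2+2^j/j^2)$ and $\rho_i=\mathrm e^{-\Xi_i}$, and let
\[
\mathbb G=\Big\{1+\sum_{i\ge1}b_i\rho_i:\ b_i\in\{0,1\}\Big\}\subset[1,2].
\]
Since $\rho_{i+1}\le\rho_i/4$, we have $\sum_{j>i}\rho_j\le\rho_i/3$. To approximate a coefficient path within $\rho_i$, it suffices to specify the phase on a finite grid and the first $i$ digits of each $g_k$. Thus $TH(\rho_i)\le i\ln2$. On the other hand, $\ln\ln(1/\rho_i)\ge i\ln2-2\ln i$. Hence $\hat h\le1/T$.

Let $g$ be a random point of $\mathbb G$ with independent fair digits. Points that differ in one of the first $i$ digits are at least $2\rho_i/3$ apart. So $\PP(|g-z|<\rho_i/3)\le2^{-i}$ for every real $z$. If $|z|\le1/4$, then $|1+gz|\ge1/2$. Otherwise $|1+gz|\ge|g+1/z|/4$. Therefore
\[
\PP\big(-\ln|1+gz|>\Xi_i+\ln12\big)\le2^{-i}\qquad\text{for all }z\in\R,\ i\ge1 .
\]
It follows that $-\ln|1+gz|$ is stochastically dominated, uniformly in $z$, by a nonnegative variable $W$ with
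\[
\E W=\Xi_1+\ln12+\sum_{i\ge1}2^{-i}(\Xi_{i+1}-\Xi_i)<\infty .
\]

Choose $\sigma>\E W/T$, and let the $g_k$ be independent copies of $g$, independent of the seed. Since $g$ has no atoms, $x_k\ne0$ almost surely. By \eqref{step},
\[
\ln|x_{k+1}/x_k|=\sigma T+\ln|1+g_kU_k/x_k| .
\]
Conditionally on the past, the negative of the last term is dominated by $W$. By successive quantile coupling, these variables can be bounded above by independent copies of $W$. The strong law of large numbers gives $\liminf_kk^{-1}\ln|x_k|\ge\sigma T-\E W>0$ almost surely. By Fubini's theorem, there is a fixed sequence $(g_k)$ for which this holds for almost every seed.

Finally, $\hat h<1/T$ would contradict Theorem \ref{t1}. Hence $\hat h=1/T$.
\end{proof}

\begin{rem}
Theorem \ref{t3}(ii) shows that Assumption \ref{a4} is the best possible condition in terms of $\hat h$, $T_c$ and $T_o$. It does not say that the condition is necessary for each individual plant. The small exponent $p$ in Theorem \ref{t1} is also unavoidable. With independent fair signs in \eqref{step}, every regulator has $\E|x_k|^p\ge(\mathrm e^{p\sigma T}/2)^k|x_0|^p$, so \eqref{iss} forces $p<\ln2/(\sigma T)$.
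\end{rem}

\begin{rem}
Randomization can be necessary even when the state and the current coefficients are measured. Let $e=x\in\R^2$ and $\dot x=\sigma x+\sin^2(\pi t)\,b_ku$ on $[k,k+1]$. Here $b_k$ is one of three unit vectors whose lines meet at $60^\circ$, and $b_k\ne b_{k-1}$. One of the two permitted lines is at distance at least $\|x(k)\|/2$ from $x(k)$. Choosing it gives $\|x(k+1)\|\ge\mathrm e^\sigma\|x(k)\|/2$ for every input. So for $\sigma>\ln2$ every deterministic regulator fails on some sequence. The entropy is finite, $T_c=1$ and $T_o=0$, so Theorem \ref{t2} applies.
\end{rem}

\section{An Example}\label{s4}

Let $v$ evolve on the global attractor of the Lorenz system
\[
\dot v_1=10(v_2-v_1),\qquad \dot v_2=v_1(28-v_3)-v_2,\qquad \dot v_3=v_1v_2-\tfrac83v_3 .
\]
Let $u^*$ be a finite sum of sinusoids, generated by further exosystem states, and consider
\[
\dot x_1=x_1+x_2,\qquad \dot x_2=x_1+wx_2+(v_1-1)(u-u^*),\qquad e=x_2 ,
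\]
where $w$ is a constant. The zero dynamics $\dot x_1=x_1$ are unstable, and the control coefficient $b=v_1-1$ takes both signs.

Assumption \ref{a1} holds with $x^*=0$ and a single polynomial $P_a$ whose roots are imaginary. Assumption \ref{a4} holds by Remark \ref{r1}. The function $b(t)$ is analytic. It is not identically zero, since $v_1\equiv1$ would force $v_2\equiv1$ and $v_3\equiv27$, which contradicts the third equation. The plant with $b=1$ is controllable, so Assumption \ref{a2} holds with $T_c=0$.

For Assumption \ref{a3}, suppose that $e=0$ on an interval. Then $b(t)\psi(t)=-x_1(0)\mathrm e^t$ there and, by analyticity, for all $t\ge0$. The left side grows at most polynomially. Hence $x_1(0)=0$ and $\psi=0$, so $T_o=0$.

By Theorem \ref{t2}, the universal regulator for $m=n_e=1$ achieves exponential regulation with probability one. It uses no information about $w$, the number or frequencies of the sinusoids, the order of the plant, or the system that generates $b$.

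\section{Conclusion}

For controllable and observable linear plants with a non-resonant linear steady-state generator, no finite-dimensional Lipschitz exosystem on a compact set can vary the control direction in a way that prevents regulation. In the absence of noise, one randomized regulator handles all such plants, although deterministic regulators can fail even with a complete model. The guarantee extends to infinite entropy as long as $\hat h<1/(T_c+T_o)$, and it can fail at equality. Efficient implementations and global results for nonlinear plants remain open.

\end{document}
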